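# Sharp robustness bounds for controllability scores of stable linear network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volumetric controllability score (VCS) and the average-energy controllability score (AECS) rank the nodes of a linear network by an optimal allocation of input strength. Yamada and Sato showed that, for Hurwitz system matrices, each infinite-horizon score changes by at most a reference-dependent constant times the entrywise $\ell_1$ change of the matrix. We determine the worst-case order of this constant. Let the reference matrix have $n$ nodes, unit spectral norm, and Lyapunov condition number at most $\kappa$. For all Hurwitz comparison matrices, the constant is at most an absolute multiple of $\kappa^3n^{-1}\log n\,\log(1+n/\kappa)$ for VCS and of $\kappa^{9/4}\sqrt{n\min\{n,\kappa\}}$ for AECS. Whenever $n$ and $\kappa$ exceed absolute thresholds, we construct networks in which a single-edge change attains these bounds up to absolute factors. For fixed, sufficiently large $\kappa$, the worst-case sensitivity of VCS therefore decays like $(\log n)^2/n$, whereas that of AECS grows like $\sqrt n$.

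## I. Introduction

The importance of a node for controlling a network depends on the dynamics, and controllability Gramians are a standard way to measure it [1], [2]. For a system
$$\dot x=Ax,$$
Sato and Terasaki [3] attach a virtual input to every node and optimize the division of a unit budget among these inputs. Maximizing the determinant of the Gramian gives the volumetric controllability score (VCS). Minimizing the trace of its inverse gives the average-energy controllability score (AECS). The two scores correspond to D- and A-optimal experimental designs [4].

A centrality computed from estimated weights should tolerate errors in those weights [5]. Yamada and Sato [6, Thm. 1] proved such a guarantee for both scores. For each Hurwitz $A$, there is a constant $K_A$ such that no node score changes by more than $K_A\sum_{i,j}|A_{ij}-\widetilde A_{ij}|$ when $A$ is replaced by a Hurwitz matrix $\widetilde A$.

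Their theorem asserts the existence of $K_A$ and leaves its size open. The value supplied by their proof is large: already for $A=-I$, it is at least $n^{2n}$ for VCS and $n^7$ for AECS (Remark 1). It therefore does not tell us whether the scores remain reliable in a large or weakly damped network.

We answer this question in terms of the number of nodes $n$ and the Lyapunov condition number $\kappa$ of the reference matrix, defined in (1). Put
$$\Psi_{\rm V}(n,\kappa)=\frac{\kappa^3\log n}{n}\log\Bigl(1+\frac n\kappa\Bigr),\qquad \Psi_{\rm A}(n,\kappa)=\kappa^{9/4}\sqrt{n\min\{n,\kappa\}}.$$
We make three contributions, all for the infinite-horizon scores of Hurwitz matrices.

1. We show that $K_A$ can be taken to be an absolute constant times $\Psi_{\rm V}/\|A\|$ for VCS and $\Psi_{\rm A}/\|A\|$ for AECS. As in [6], the comparison matrix may be any Hurwitz matrix, however distant or ill conditioned.
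2. We show that both expressions, including the logarithms, give the exact worst-case order for all $n$ and $\kappa$ above absolute thresholds. A change of one edge weight suffices to attain them.
3. We deduce that VCS has a robustness constant depending only on $\kappa$ and $\|A\|$, and that AECS has no such dimension-free bound in general.

Section II recalls the scores and the results of [6] that we use. Section III gives the upper bounds, Section IV gives the matching lower bounds, and Section V concludes. Appendices A–D contain the proofs.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $|D|_1=\sum_{i,j}|D_{ij}|$. The coordinate vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathrm i$ is the imaginary unit. The eigenvalues of a positive semidefinite matrix are $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

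## II. Preliminaries and problem formulation

Throughout, $n\ge2$ and $A\in\mathbb R^{n\times n}$ is Hurwitz.

### A. Controllability scores and the condition number

Let
$$\mathcal G_A(M)=\int_0^\infty e^{At}Me^{A^\top t}\,dt,\qquad W_i=\mathcal G_A(e_ie_i^\top),\qquad W(p)=\sum_ip_iW_i .$$
For $\mathrm{CS}\in\{\mathrm V,\mathrm A\}$, the score $p^{\rm CS}(A)$ minimizes
$$f_{\rm V}(p,A)=-\log\det W(p)\qquad\text{or}\qquad f_{\rm A}(p,A)=\operatorname{tr}\bigl(W(p)^{-1}\bigr)$$
subject to $p\ge0$, $\mathbf 1^\top p=1$, and $W(p)\succ0$. Both problems are convex and have unique solutions [3].

We measure the conditioning of $A$ by
$$\gamma(A)=\max\{\|\mathcal G_A(I)\|,\|\mathcal G_{A^\top}(I)\|\},\qquad \kappa(A)=2\|A\|\gamma(A).\tag{1}$$
This is a two-sided version of the stability parameter of Bulgakov and Godunov [10], which also governs the sensitivity of the Lyapunov equation [11]. Since $\|e^{A^\top t}x\|\ge e^{-\|A\|t}\|x\|$, we have $\mathcal G_A(I)\succeq I/(2\|A\|)$ and hence $\kappa(A)\ge1$. Multiplying $A$ by a positive number changes neither $\kappa(A)$ nor the scores.

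**Example 1 (Dissipative networks).** If $A+A^\top\preceq-2\alpha I$ with $\alpha>0$, then $\kappa(A)\le\|A\|/\alpha$. In particular, let $A=-\mathcal L-\alpha I$, where $\mathcal L$ is the Laplacian of an undirected graph with nonnegative weights and maximum weighted degree $\Delta$. Then $\kappa(A)\le1+2\Delta/\alpha$, independently of $n$.

### B. Calibrated weights

Set $k=1$ for VCS and $k=2$ for AECS. For any weight vector $q\ge0$ with $W(q)\succ0$, write
$$\Pi=\operatorname{diag}(q),\qquad W=W(q),\qquad R=W^{-1},\qquad P=\mathcal G_{A^\top}(R^k).$$
Then $P_{ii}=\operatorname{tr}(R^kW_i)=-\partial f_{\rm CS}/\partial q_i$, so
$$\sum_iq_iP_{ii}=\operatorname{tr}R^{k-1}.\tag{2}$$

We call $q$ *calibrated* if $P_{ii}\le1$ for all $i$, with equality whenever $q_i>0$. These are the KKT conditions with the multiplier scaled to one, in the form familiar from optimal design [12]. Since $P$ is homogeneous of degree $-k$ in $q$, there is exactly one calibrated vector. It satisfies
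$$q=\sigma\,p^{\rm CS}(A),\qquad \sigma=\mathbf 1^\top q=\operatorname{tr}R^{k-1}.$$
For VCS, $\sigma=n$. With $q_{\max}=\max_iq_i$, the calibrated vector obeys
$$\operatorname{tr}P\le n,\qquad \|R^k\|\le2n\|A\|,\qquad \|W\|\le\gamma(A)q_{\max},\qquad \operatorname{tr}W_i\le\gamma(A).\tag{3}$$
The second inequality follows from $R^k=-A^\top P-PA$.

### C. The response vector

We use the following results of Yamada and Sato.

**Proposition 1 ([6, Lem. 2, Thm. 2, Lem. 3]).** The map $p^{\rm CS}$ is locally Lipschitz on the Hurwitz matrices. For every $D\in\mathbb R^{n\times n}$, the right derivative $d$ of $p^{\rm CS}(A+\theta D)$ at $\theta=0$ exists. With $q$ calibrated, $\sigma d$ is the unique minimizer of $\frac12z^\top Hz+r^\top z$ over the cone
$$\mathcal K=\{z:\ \mathbf 1^\top z=0,\ \ z_i=0\text{ if }P_{ii}<1,\ \ z_i\ge0\text{ if }q_i=0\}.$$
Here $H$ is the Hessian of $f_{\rm CS}$ at $q$, and $r$ is the derivative of its gradient in the direction $D$:
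$$H_{ij}=k\operatorname{tr}(R^kW_iRW_j),\qquad r^\top z=k\operatorname{tr}(R^kYRQ)-2\operatorname{tr}(PDQ),\tag{4}$$
where $Q=\sum_iz_iW_i$ and $Y=\mathcal G_A(DW+WD^\top)$.

In [6], these quantities are evaluated at $p^{\rm CS}(A)$. Passing to $q$ multiplies $H$ by $\sigma^{-k-1}$ and $r$ by $\sigma^{-k}$, which gives the form above.

## III. Robustness under model perturbations

The upper bound has three ingredients. Lemma 1 describes the optimal Gramian, Lemma 2 bounds the response vector, and Lemma 3 treats distant comparison matrices. In all three lemmas, $\|A\|=1$ and $\kappa=\kappa(A)$.

The optimal Gramian can be badly conditioned even when $\kappa$ is bounded, so separate bounds on $W$ and $P$ lose powers of $n$. We instead estimate products such as $P^{1/2}W^{1/2}$, whose norms are Hankel norms.

**Lemma 1 (Bounds at the optimum).** Let $q$ be calibrated and $h=\|P^{1/2}W^{1/2}\|^2$. For VCS,
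$$h+\|P^{1/2}AW^{1/2}\|^2\lesssim\kappa\log n,\qquad q_{\max}\lesssim\kappa\log(1+n/\kappa).\tag{5}$$
For AECS,
$$h\lesssim\sqrt{n\kappa},\qquad q_{\max}\le\|P^{1/2}\Pi^{1/2}\|^2\lesssim\sqrt n,\qquad \sigma\ge n/\sqrt\kappa.\tag{6}$$

*Proof:* See Appendix A. ∎

The next estimate uses the fact that the response is supported on nodes with $P_{ii}=1$. This replaces a lower bound on the Hessian in all directions.

**Lemma 2 (Response bound).** For both criteria and every direction $D$,
$$\|d\|\lesssim\Psi_{\rm CS}(n,\kappa)\,|D|_1 .$$

*Proof:* See Appendix B. ∎

Far from $A$, the proof in [6] bounds the score change by one. That is insufficient for VCS here, because $\Psi_{\rm V}\to0$ as $n\to\infty$. We show instead that a limited perturbation cannot give any node a large VCS, even if it brings the system arbitrarily close to instability.

**Lemma 3 (VCS after a large perturbation).** If $\widetilde A$ is Hurwitz and $\delta\ge\max\{|\widetilde A-A|_1,1/(2\kappa)\}$, then
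$$\max_ip_i^{\rm V}(\widetilde A)\lesssim\frac{\kappa^2\delta\log n}{n}.$$

*Proof:* See Appendix C. ∎

**Theorem 1 (Explicit score robustness).** There is an absolute constant $C$ such that, for both criteria, all $n\ge2$, and all Hurwitz $A,\widetilde A\in\mathbb R^{n\times n}$,
$$\max_i|p_i^{\rm CS}(A)-p_i^{\rm CS}(\widetilde A)|\le C\,\Psi_{\rm CS}(n,\kappa(A))\,\frac{|A-\widetilde A|_1}{\|A\|}.\tag{7}$$
If $|A-\widetilde A|_1\le\|A\|/(2\kappa(A))$, the same bound holds for $\|p^{\rm CS}(A)-p^{\rm CS}(\widetilde A)\|$.

*Proof:* Scale both matrices so that $\|A\|=1$. Put $\kappa=\kappa(A)$, $D=\widetilde A-A$, and $\delta=|D|_1\ge\|D\|$.

Suppose first that $\delta\le1/(2\kappa)$. Let $\Gamma=\mathcal G_A(I)$ and $A_t=A+tD$ for $0\le t\le1$. Since $\|\Gamma\|\le\kappa/2$,
$$A_t\Gamma+\Gamma A_t^\top\preceq-\tfrac12I .$$
Hence $A_t$ is Hurwitz and $\mathcal G_{A_t}(I)\preceq2\Gamma$. The same argument applies to the transposes. As $\frac12\le\|A_t\|\le\frac32$, we obtain $\kappa(A_t)\le3\kappa$.

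The function $\Psi_{\rm CS}$ increases in $\kappa$, and $\Psi_{\rm CS}(n,3\kappa)\le27\Psi_{\rm CS}(n,\kappa)$. By Lemma 2 and scaling, the right derivative of the Lipschitz function $t\mapsto p^{\rm CS}(A_t)$ has norm $\lesssim\Psi_{\rm CS}(n,\kappa)\delta$. Integration gives the Euclidean bound.

Now suppose that $\delta>1/(2\kappa)$. For AECS, the left side of (7) is at most $1\le2\kappa\delta\le2\Psi_{\rm A}\delta$. For VCS, apply Lemma 3 with this $\delta$ to $\widetilde A$ and to $A$ itself. Every component of both scores is then $\lesssim\kappa^2\delta\log n/n$. This is at most $\Psi_{\rm V}\delta$, because $\kappa\log(1+n/\kappa)\ge\log(1+n)\ge1$. ∎

For matrices that agree outside a set $\mathcal E$ of positions, $|A-\widetilde A|_1$ is the distance $d_{\mathcal E}$ of [6]. Theorem 1 thus has the same hypotheses as [6, Thm. 1]. Evaluating $\Psi_{\rm CS}$ requires two Lyapunov solves and no optimization.

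**Remark 1 (Relation to earlier bounds).** The proof in [6, App. B] uses a lower bound $\eta$ on the smallest eigenvalue of the optimal Gramian. Its constant contains $\eta^{-2}$ for VCS and $\eta^{-3}$ for AECS, together with a factor $n^{3/2}$. At $A=-I$, that proof has $\eta\le n^{-n}/2$ and $\eta\le1/(2n^2)$, respectively, which yields the values quoted in Section I. At the same matrix, Theorem 1 gives $O((\log n)^2/n)$ and $O(\sqrt n)$.

For finite-horizon formulations, [7] gives restricted curvature bounds, and [8] uses strong convexity to control the effect of spatial discretization on the allocation. The guarantees of [9] concern objective values under surrogate Gramians. The question here is different: it is the worst-case dependence of the allocation on $A$, jointly in $n$ and $\kappa$.

## IV. Sharpness under single-edge perturbations

The next theorem shows that the order in (7) cannot be improved as a function of $n$ and $\kappa$.

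**Theorem 2 (Matching lower bounds).** There are absolute constants $c,n_0,\kappa_0>0$ with the following property. For each criterion, each $n\ge n_0$, and each $\kappa\ge\kappa_0$, there exist a Hurwitz $A\in\mathbb R^{n\times n}$ with $\kappa(A)\le\kappa$ and indices $j\ne l$ such that
$$\max_i|p_i^{\rm CS}(A+\theta e_je_l^\top)-p_i^{\rm CS}(A)|\ge c\,\Psi_{\rm CS}(n,\kappa)\,\frac{\theta}{\|A\|}$$
for all sufficiently small $\theta>0$.

*Proof:* See Appendix D. ∎

In the construction, nodes 1 and 2 excite two decoupled subsystems, once with equal signs and once with opposite signs. Moving weight from one node to the other changes only the cross term of the Gramian between the subsystems. We make the objective very flat in this direction. A weak edge joining the subsystems then causes a large transfer of weight.

**Corollary 1 (Dimension-free robustness).** For VCS, (7) holds with $\Psi_{\rm V}$ replaced by $\kappa(A)^2\log(2\kappa(A))$, after a change of the absolute constant. For AECS and any $\kappa\ge\kappa_0$, no constant independent of $n$ can replace $C\Psi_{\rm A}$ in (7) on the class $\kappa(A)\le\kappa$.

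*Proof:* With $t=n/\kappa$, we have $\Psi_{\rm V}=\kappa^2(\log\kappa+\log t)\log(1+t)/t$. Both $\log(1+t)/t$ and $\log t\,\log(1+t)/t$ are bounded above for $t>0$. The second claim follows from Theorem 2 and $\Psi_{\rm A}\ge\sqrt n$. ∎

**Remark 2 (Comparison of the criteria).** By [6, App. D], neither score has the larger response on every network. Their worst cases, however, are ordered. For $n\ge n_0$, $\kappa\ge\kappa_0$, and $\|A\|=1$, Theorems 1 and 2 give the following orders.

| Regime | VCS | AECS |
|---|---|---|
| $n\le\kappa$ | $\kappa^2\log n$ | $\kappa^{9/4}n$ |
| $n\ge\kappa^2$ | $\kappa^3(\log n)^2/n$ | $\kappa^{11/4}\sqrt n$ |

## V. Conclusion

We bounded the robustness constants of the infinite-horizon VCS and AECS for all pairs of Hurwitz matrices, using only the dimension, norm, and Lyapunov condition number of the reference matrix. The bounds have the exact worst-case order once the dimension and the allowed condition number exceed absolute thresholds.

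The extremal networks have signed weights and need not be sparse. Smaller constants may therefore hold for Metzler or bounded-degree networks. These classes, as well as finite-horizon scores, are left open.

## Appendix A. Proof of Lemma 1

We use the fact that the Hankel norm is at most the $H_\infty$ norm [13]. That is, for Hurwitz $A$ and any matrices $B,C$ of compatible sizes,
$$\|\mathcal G_{A^\top}(C^\top C)^{1/2}\,\mathcal G_A(BB^\top)^{1/2}\|\le\sup_{\omega\in\mathbb R}\|C(\mathrm i\omega I-A)^{-1}B\|.\tag{8}$$

### A. Resolvent estimates

Write $G=(\mathrm i\omega I-A)^{-1}$ and $\langle\omega\rangle=1+|\omega|$. The Lyapunov equations give
$$GMG^*=G\,\mathcal G_A(M)+\mathcal G_A(M)\,G^*,\qquad G^*R^kG=PG+G^*P.\tag{9}$$
Taking $M=I$ yields $\|G\|\le\kappa$. The second identity and (3) then yield $\|R^{k/2}G\|^2\le2n\kappa$. Since $\mathrm i\omega G=I+GA$ and $\|R^k\|\le2n$,
$$\langle\omega\rangle\|G\|\lesssim\kappa,\qquad \langle\omega\rangle\|R^{k/2}G\|\lesssim\sqrt{n\kappa}.\tag{10}$$
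By Parseval's identity, $\int\|R^{k/2}G\|_{\rm F}^2\,d\omega=2\pi\operatorname{tr}P\le2\pi n$. The Cauchy–Schwarz inequality therefore gives
$$\int_{\mathbb R}\frac{\|R^{k/2}G\|}{\langle\omega\rangle}\,d\omega\lesssim\sqrt n.\tag{11}$$

Adding an imaginary multiple of $I$ to $G$ leaves $GW+WG^*$ unchanged. Thus
$$G\Pi G^*=XW+WX^*,\qquad X=G+\frac{\mathrm i\omega}{1+\omega^2}I=G\,\frac{I-\mathrm i\omega A}{1+\omega^2}.\tag{12}$$
The last factor has norm at most $2/\langle\omega\rangle$.

### B. Bounds for AECS

By (12),
$$\|RG\Pi^{1/2}\|^2=\|RX+X^*R\|\le4\|RG\|/\langle\omega\rangle .$$
Now (8) and (10) give $h\lesssim\sqrt{n\kappa}$. Parseval's identity and (11) give
$$q_i=q_iP_{ii}\le\|\Pi^{1/2}P\Pi^{1/2}\|\le\frac1{2\pi}\int\|RG\Pi^{1/2}\|^2d\omega\lesssim\sqrt n .$$
Finally, $\sigma=\operatorname{tr}R\ge n^2/\operatorname{tr}W\ge n^2/(\kappa\sigma)$ by (3). This proves (6).

### C. Bounds for VCS

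Fix $0<s_0\le s_1$, and let $E$ be the spectral projector of $W$ for $(0,s_1]$. Write $E=E_0+\dots+E_l$ with $l=\lceil\log_2(s_1/s_0)\rceil$. Here $E_0$ corresponds to $(0,s_0]$, and $E_j$ corresponds to $(2^{j-1}s_0,2^js_0]\cap(0,s_1]$. By (12),
$$\|ER^{1/2}G\Pi^{1/2}\|^2\le\sum_j\|E_jR^{1/2}G\Pi^{1/2}\|^2\le2\sum_j\|E_jR^{1/2}XW^{1/2}E_j\|.$$
In the last sum, the term $j=0$ is at most $\sqrt{s_0}\,\|R^{1/2}X\|$, and each other term is at most $\sqrt2\|X\|$. Hence
$$\|ER^{1/2}G\Pi^{1/2}\|^2\lesssim\frac{\sqrt{s_0}\,\|R^{1/2}G\|}{\langle\omega\rangle}+\frac{l\kappa}{\langle\omega\rangle^2}.\tag{13}$$

First take $s_0=\kappa/n$ and $s_1=\kappa n$. By (3), $\|W\|\le s_1$, so $E=I$. With (10), we obtain
$$\langle\omega\rangle^2\|R^{1/2}G\Pi^{1/2}\|^2\lesssim\kappa\log n .$$
Thus $h\lesssim\kappa\log n$ by (8). Moreover,
$$R^{1/2}AG\Pi^{1/2}=\mathrm i\omega R^{1/2}G\Pi^{1/2}-R^{1/2}\Pi^{1/2},$$
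and $R^{1/2}\Pi^{1/2}$ is the limit of $\mathrm i\omega R^{1/2}G\Pi^{1/2}$ as $\omega\to\infty$. Both terms therefore have squared norm $\lesssim\kappa\log n$. Since $\mathcal G_{A^\top}(A^\top RA)=A^\top PA$, (8) gives $\|P^{1/2}AW^{1/2}\|^2\lesssim\kappa\log n$.

It remains to bound $q_i$. If $n\le\kappa$, then $q_i\le n\lesssim\kappa\log(1+n/\kappa)$. Otherwise, take $s_0=\kappa^2/n$ and $s_1=\kappa$. By (3),
$$\operatorname{tr}((I-E)RW_i)\le\operatorname{tr}W_i/\kappa\le\tfrac12 .$$
Since $q_i=q_i\operatorname{tr}(RW_i)$, it follows from (11) and (13) that
$$\frac{q_i}2\le q_i\operatorname{tr}(ERW_i)=\frac1{2\pi}\int\|ER^{1/2}G\Pi^{1/2}e_i\|^2d\omega\lesssim\sqrt{s_0n}+l\kappa\lesssim\kappa\log\Bigl(1+\frac n\kappa\Bigr).$$
This proves (5). ∎

## Appendix B. Proof of Lemma 2

Let $z=\sigma d$, $Z=\operatorname{diag}(z)$, and $Q=\mathcal G_A(Z)$. Put $w=\|W\|$ and $\zeta=\|R^{k/2}QR^{1/2}\|_{\rm F}$. We first bound $\zeta$ and then recover $z$ from $Q$.

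### A. Change of the Gramian

Because $\mathcal K$ is a cone, $z^\top Hz+r^\top z=0$. As $z^\top Hz=k\zeta^2$, (4) gives
$$\zeta^2\le\|R^{k/2}YR^{1/2}\|_{\rm F}\,\zeta+2|\operatorname{tr}(PDQ)|.\tag{14}$$
For fixed $Q$, both $Y$ and $\operatorname{tr}(PDQ)$ are linear in $D$. It suffices to estimate them for $D=e_ie_j^\top$ and to sum over the entries of $D$. Since $P_{ii}\le1$,
$$|\operatorname{tr}(PDQ)|=|e_j^\top QPe_i|\le\|W^{k/2}e_j\|\,\zeta\,\|W^{1/2}Pe_i\|\le w^{k/2}h^{1/2}\zeta .$$

For $l=0,1,2$, let $[x]_l^2=\int_0^\infty\|R^{l/2}e^{At}x\|^2dt$. The integral formula for $Y$ and Cauchy–Schwarz give
$$\|R^{k/2}YR^{1/2}\|_{\rm F}\le[e_i]_k[We_j]_1+[We_j]_k[e_i]_1 .$$
Here $[x]_k^2=x^\top Px$, so $[e_i]_k\le1$ and $[We_j]_k\le\sqrt{hw}$. For VCS, (14) therefore yields
$$\zeta\le4\sqrt{hw}\,|D|_1.\tag{15}$$

For AECS, we also use $[x]_1^2\le[x]_2[x]_0\le\sqrt\kappa\,[x]_2\|x\|$. This gives
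$$\zeta\lesssim\sqrt w\,\bigl((hw\kappa)^{1/4}+h^{1/2}\kappa^{1/4}+(hw)^{1/2}\bigr)|D|_1\lesssim\kappa^{3/4}\sqrt{nw}\,|D|_1,\tag{16}$$
because $h\lesssim\sqrt{n\kappa}$ and $w\lesssim\kappa\sqrt n$ by (3) and (6).

### B. Change of the weights

We have $P_{ii}=1$ whenever $z_i\ne0$. Together with the Lyapunov equation for $Q$, this gives
$$\|z\|=\|P^{1/2}Z\|_{\rm F},\qquad Z=-AQ-QA^\top.\tag{17}$$

For VCS, $\|R^{1/2}Q\|_{\rm F}\le\sqrt w\,\zeta$. By (5), (15), and (17),
$$\|z\|\le\bigl(\|P^{1/2}AW^{1/2}\|+\sqrt h\bigr)\sqrt w\,\zeta\lesssim w\kappa\log n\,|D|_1 .$$
Since $w\lesssim\kappa^2\log(1+n/\kappa)$ and $\sigma=n$, the claim follows.

For AECS, set $U=RQ$ and $U'=A^\top U-UA^\top$. Substituting $Q=WU$ and $AW=-\Pi-WA^\top$ into (17) gives
$$Z=\Pi U+WU'.$$
Let $t=\sqrt{n\kappa}\,\|U\|_{\rm F}$. By (6), each of $\|\Pi U\|_{\rm F}$, $\|P^{1/2}\Pi U\|_{\rm F}$, and $h\|U'\|_{\rm F}$ is $\lesssim t$. Consequently,
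$$\|P^{1/2}WU'\|_{\rm F}^2\le h\operatorname{tr}(U'^\top WU')=h\operatorname{tr}\bigl(U'^\top(Z-\Pi U)\bigr)\lesssim t(\|z\|+t).$$
Now (17) gives $\|z\|^2\lesssim t\|z\|+t^2$, so $\|z\|\lesssim t$. Using $\|U\|_{\rm F}\le\sqrt w\,\zeta$ and (16), we obtain
$$\|d\|\lesssim n\kappa^{5/4}\,\frac w\sigma\,|D|_1\le n\kappa^{9/4}\,\frac{q_{\max}}\sigma\,|D|_1 .$$
Finally, $q_{\max}/\sigma\lesssim\min\{1,\sqrt{\kappa/n}\}$ by (6). ∎

## Appendix C. Proof of Lemma 3

We may assume $\kappa^2\delta\le n$, since scores are at most one. Then $\delta\le n$ and $\kappa\le2n$. Put $D=\widetilde A-A$. Its nuclear norm is at most $|D|_1\le\delta$. Let $\Gamma=\mathcal G_A(I)$, so that $\frac12I\preceq\Gamma\preceq\frac\kappa2I$. Fix $i$ and set $S=\mathcal G_{\widetilde A}(e_ie_i^\top)$. We show that $S$ has few eigenvalues above $n^{-4}$.

*Large eigenvalues.* Define
$$A'=\Gamma^{-1/2}A\Gamma^{1/2},\quad D'=\Gamma^{-1/2}D\Gamma^{1/2},\quad S'=\Gamma^{-1/2}S\Gamma^{-1/2},\quad b=\Gamma^{-1/2}e_i .$$
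Then $A'+A'^\top=-\Gamma^{-1}\preceq-(2/\kappa)I$, the nuclear norm of $D'$ is at most $\sqrt\kappa\,\delta$, and $\|b\|^2\le2$. Also,
$$(A'+D')S'+S'(A'+D')^\top=-bb^\top .$$
Let $E$ be the spectral projector of $S'$ for $[1,\infty)$, and let $j_0$ be its rank. Multiply the last equation by $E(S')^+$, where $+$ denotes the pseudoinverse, and take the trace. This gives
$$-2\le2\operatorname{tr}\bigl(E(A'+D')\bigr)\le-2j_0/\kappa+2\sqrt\kappa\,\delta .$$
Thus $j_0\le\kappa(1+\sqrt\kappa\,\delta)\le3\kappa^2\delta$, and $\lambda_{j_0+1}(S)\le\kappa$.

*Decay of the remaining eigenvalues.* We use the displacement-rank argument of [14], [15]. Truncating the singular value decomposition gives $D=D_0+D_1$ with $\|D_0\|\le1/(2\kappa)$ and $\operatorname{rank}D_1\le2\kappa\delta$. For $A_0=A+D_0$, we have $\|A_0\|\le\frac32$ and
$$A_0\Gamma+\Gamma A_0^\top\preceq-\tfrac12I,\qquad A_0S+SA_0^\top=-e_ie_i^\top-D_1S-SD_1^\top .$$
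In particular, $A_0$ is Hurwitz. The last matrix has rank $\nu\le1+4\kappa\delta\le6\kappa\delta$.

The Cayley transform $B=(I-A_0)^{-1}(I+A_0)$ satisfies, for every $M$,
$$M-BMB^\top=-2(I-A_0)^{-1}(A_0M+MA_0^\top)(I-A_0)^{-\top}.$$
Taking $M=\Gamma$ gives $\Gamma-B\Gamma B^\top\succeq\frac4{25}I\succeq\Gamma/(4\kappa)$. Hence $\|B^l\|^2\le\kappa e^{-l/(4\kappa)}$ for all $l$. Taking $M=S$ and telescoping shows that $S-B^lS(B^l)^\top$ has rank at most $\nu l$. By Weyl's inequality,
$$\lambda_{j_0+\nu l+1}(S)\le\|B^l\|^2\lambda_{j_0+1}(S)\le\kappa^2e^{-l/(4\kappa)} .$$
Since $\kappa\le2n$, this is at most $n^{-4}$ for some $l\lesssim\kappa\log n$.

*The score.* Let $q$, $W$, and $R$ refer to the calibrated VCS weights of $\widetilde A$. Then $q_i\le n$ and $q_iS\preceq W$. Also, $\|R\|\le2n(1+\delta)\le4n^2$ by (3). Therefore
$$q_i=\operatorname{tr}(q_iR^{1/2}SR^{1/2})\le\sum_{j=1}^n\min\{1,4n^3\lambda_j(S)\}\le j_0+\nu l+4\lesssim\kappa^2\delta\log n .$$
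Division by $\sigma=n$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

We first construct two subsystems with prescribed weights. We then embed them in a network for which these weights are calibrated, and compute the response.

The parameters are a real number $0<\alpha\le\alpha_0$ and an integer $N\ge N_0$, where $\alpha_0$ is a small and $N_0$ a large absolute constant. Eventually $\alpha\asymp1/\kappa$ and $N\asymp n$. Call a matrix $M$ *tame* if $\|M\|\lesssim1$ and $\|e^{Mt}\|\lesssim e^{-c\alpha t}$ for $t\ge0$, with $c>0$ absolute. A tame matrix satisfies $\gamma(M),\kappa(M)\lesssim1/\alpha$. Tameness is preserved by direct sums and by similarities of bounded condition number.

For each subsystem, $W$, $R$, and $P$ are computed from its prescribed weights, as in Section II-B.

### A. Two building blocks

A *pair* is the matrix $M(\mu,\varepsilon)$ below. Its first coordinate is the *head* and its second is the *tail*. With weights $(s,0)$,
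$$M(\mu,\varepsilon)=\mu\begin{bmatrix}-1&0\\ \varepsilon&-1\end{bmatrix},\qquad W=\frac s{4\mu}\begin{bmatrix}2&\varepsilon\\ \varepsilon&\varepsilon^2\end{bmatrix}.$$
From (2) and $P_{22}=(R^k)_{22}/(2\mu)$, we get
$$P_{11}=\begin{cases}2/s,&k=1,\\ 4\mu(1+2\varepsilon^{-2})/s^2,&k=2,\end{cases}\qquad P_{22}\le4\varepsilon^{-2}P_{11}.\tag{18}$$
The pair is tame if $\alpha\lesssim\mu\lesssim1$ and $0<\varepsilon\le3$.

A *bank* is specified by a period $\tau$ and distinct positive multiples $\omega_1,\dots,\omega_l\le2$ of $2\pi/\tau$. It is the tame matrix $F=S-\alpha I$ of size $2l$. Here $S$ is real and skew-symmetric with eigenvalues $\pm\mathrm i\omega_j$, and each unit eigenvector of $S$ has first entry of modulus $(2l)^{-1/2}$. To obtain $S$, take a direct sum of planar rotation generators and an orthonormal basis whose first vector has equal norm in all $l$ planes.

By orthogonality of the exponentials, the integral of $e^{St}e_1e_1^\top e^{-St}$ over a period is $\tau I/(2l)$. Summing over periods gives
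$$\frac{\tau}{2l(e^{2\alpha\tau}-1)}\,I\preceq\mathcal G_F(e_1e_1^\top)\preceq\frac1{2\alpha}I.\tag{19}$$

### B. The core and its partner

Choose the following parameters.

| | $L$ | $q_0$ | $m$ | $g$ |
|---|---|---|---|---|
| VCS | $\lfloor\log N/(4\pi)\rfloor$ | $2L$ | largest even integer $\le\frac{\log(1+4\pi\alpha N)}{4\pi\alpha}$ | $e_1$ |
| AECS | $1$ | $\sqrt{N\alpha}$ | $\sqrt N$ | $N^{-1/2}e_1$ |

In both cases $q_0\le m\le N$. For VCS, this uses $\log(1+N)\le\log(1+tN)/t\le N$ for $0<t\le1$.

Let $F$ be the bank with $\tau=2\pi L/\alpha$ whose frequencies are the $L$ multiples of $\alpha/L$ in $[1,1+\alpha)$. Put
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad \rho=\sqrt{1+4\alpha^2},\quad \beta=\frac1\rho\begin{bmatrix}2\alpha\\1\end{bmatrix},\quad \eta=\frac1\rho\begin{bmatrix}1\\-2\alpha\end{bmatrix},\quad \varepsilon_0=\frac{\alpha^{1/4}}{\sqrt N}.$$
The vectors $\beta$ and $\eta$ are orthonormal. Consider the following system with inputs $u=(u_1,u_2)^\top$ and $u_3$:
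$$\begin{aligned}
\dot x&=(J-\alpha I)x+u,\\
\dot v&=Fv+g\beta^\top(u-2\alpha x),\\
\dot y_1&=-\alpha y_1+\nu,\qquad\text{where }\nu=u_3+\sqrt\alpha\,\eta^\top(u-2\alpha x),\\
\dot y_2&=-\alpha y_2+\varepsilon_0(\nu-2\alpha y_1).
\end{aligned}\tag{20}$$
For VCS, omit $y_1$, $y_2$, and $u_3$, here and below. The system is a cascade of all-pass sections, a standard device for constructing orthogonal rational bases [16].

Let $\bar A$ be the state matrix of (20). It is block triangular with at most four diagonal blocks, each a skew-symmetric matrix minus $\alpha I$. Its other blocks have norm $O(\alpha)$. Hence $\bar A$ is tame.

With input weights $q_0,q_0,m$, the Gramian of (20) is
$$\bar W=\operatorname{diag}\Bigl(\frac{q_0}{2\alpha}I_2,\ q_0\,\mathcal G_F(gg^\top),\ \frac{m'}{2\alpha},\ \frac{\varepsilon_0^2m'}{2\alpha}\Bigr),\qquad m'=m+\alpha q_0.\tag{21}$$
To verify this, substitute (21) into the Lyapunov equation. The blocks between $x$ and the other states contain the factor $q_0-2\alpha\cdot q_0/(2\alpha)=0$. The blocks between $v$ and $(y_1,y_2)$ contain $\beta^\top\eta=0$. The $(y_1,y_2)$ entry is $\varepsilon_0m'-2\alpha\varepsilon_0m'/(2\alpha)=0$. The equations for the diagonal blocks are immediate.

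Write $\bar R=\bar W^{-1}$, and let $\bar R_v$ be its $v$ block. For VCS, (19) gives $\|\bar R_v\|\le\alpha N/q_0$. For AECS, the eigenvalues of the four blocks of $\bar R$ have the orders
$$\sqrt{\alpha/N},\qquad\sqrt{N\alpha},\qquad\alpha/\sqrt N,\qquad\sqrt{N\alpha}.\tag{22}$$

We next make the inputs node-wise. Let $T$ be the identity matrix with the columns of $x_1,x_2,y_1$ replaced by the input vectors of $u_1,u_2,u_3$. Then $(T-I)^3=0$ and $\|T\|,\|T^{-1}\|\lesssim1$. For AECS, moreover, $\|T-I\|\lesssim N^{-1/2}+\alpha^{1/2}$.

The *core* is $A_c=T^{-1}\bar AT$, with weights $q_0,q_0,m$ at the coordinates $x_1,x_2,y_1$ and weight zero elsewhere. Its inverse Gramian is $R=T^\top\bar RT$. Thus, for any vectors $\phi,\phi'$,
$$\phi^\top P\phi'=\int_0^\infty(e^{\bar At}T\phi)^\top\,\bar M\,(e^{\bar At}T\phi')\,dt,\qquad \bar M=\begin{cases}\bar R,&k=1,\\ \bar RTT^\top\bar R,&k=2.\end{cases}\tag{23}$$

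Let $a$ be the coordinate vector of $x_1$, and let $\xi=(\alpha I-A_c)^{-1}a$. For VCS, let $b$ be the coordinate vector of $v_1$. For AECS, let $b$ be $N^{-1/2}$ times the coordinate vector of $y_2$. In both cases $Tb=b$.

**Lemma 4 (Core estimates).** In the core, $\operatorname{tr}P\lesssim N$, $P_{ii}\lesssim1$ at every coordinate of positive weight, $a^\top Pa\asymp1$, and $\xi^\top Re^{A_ct}b=0$ for all $t\ge0$. For VCS,
$$\xi^\top R\xi\lesssim\alpha/L,\qquad b^\top Pb=1,\qquad|\xi^\top Pb|\gtrsim1 .$$
For AECS,
$$\xi^\top R\xi\lesssim N^{-1/2},\qquad\|R\xi\|^2\lesssim\alpha/N,\qquad\|Rb\|^2\lesssim\alpha,\qquad|\xi^\top Pb|\gtrsim\alpha^{-1/4}.$$

*Proof:* The bounds on $\bar R$ give $\operatorname{tr}R^k\lesssim\alpha N$, so $\operatorname{tr}P\lesssim N$ by tameness. We also have $\operatorname{tr}R^{k-1}\lesssim q_0$. Every positive weight is at least $q_0$, so (2) gives $P_{ii}\lesssim1$ at those coordinates.

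The vector $Ta$ is the input vector of $u_1$. The identities $(2\alpha I-J)^{-1}e_1=\beta/\rho$ and $e_1-2\alpha\beta/\rho=\eta/\rho$ give, in the coordinates $(x,v,y_1,y_2)$,
$$T\xi=(\alpha I-\bar A)^{-1}Ta=\Bigl(\frac\beta\rho,\ 0,\ \frac1{2\rho\sqrt\alpha},\ 0\Bigr).\tag{24}$$
With (21) and (22), this proves the bounds on $\xi^\top R\xi$ and $\|R\xi\|$. The bound on $\|Rb\|$ follows from (22). The trajectory $e^{\bar At}b$ stays in the coordinates $(v,y_2)$, where $\bar RT\xi$ vanishes. Hence $\xi^\top Re^{A_ct}b=0$.

Let $\hat g(s)=(sI-F)^{-1}g$. By (20) and (24), the $v$ component of $e^{\bar At}T\xi$ has Laplace transform $-\chi(s)\hat g(s)$, where
$$\chi(s)=\frac\alpha\rho\Bigl(\frac1{s+\alpha-\mathrm i}+\frac1{s+\alpha+\mathrm i}\Bigr).$$
Since $Ta=(\alpha I-\bar A)T\xi$, the $v$ component of $e^{\bar At}Ta$ has transform $(s-\alpha)\chi(s)\hat g(s)$. The first identity in (9), applied to $F$, gives
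$$\varphi(\omega):=\|\bar R_v^{1/2}\hat g(\mathrm i\omega)\|^2=\frac2{q_0}\operatorname{Re}\operatorname{tr}(\mathrm i\omega I-F)^{-1}.$$
We have $\operatorname{Re}\chi(\mathrm i\omega)>0$ for all real $\omega$. On $[1,1+\alpha]$, we have $\operatorname{Re}\chi(\mathrm i\omega)\ge1/(2\rho)$, $|\mathrm i\omega-\alpha|\ge1$, and $\varphi(\omega)\ge L/(q_0\alpha)$.

The matrix $\bar M$ dominates an absolute multiple of $q_0^{k-1}\bar R_v$, extended by zeros. For AECS, this follows from (22). Thus (23) and Parseval's identity give
$$a^\top Pa\gtrsim q_0^{k-1}\int_1^{1+\alpha}\varphi(\omega)\,d\omega\ge Lq_0^{k-2}\gtrsim1 .$$
For VCS, the same formulas give $b^\top Pb=\operatorname{tr}\bigl(\bar R_v\,\mathcal G_F(gg^\top)\bigr)=2L/q_0=1$ and
$$-\xi^\top Pb=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\chi(\mathrm i\omega)\,\varphi(\omega)\,d\omega\gtrsim L/q_0=\tfrac12 .$$

It remains to estimate $\xi^\top Pb$ for AECS. Let $(x,v,y_1,y_2)(t)=e^{\bar At}T\xi$. Variation of constants in (20) bounds these four components by absolute multiples of $e^{-\alpha t/2}$ times
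$$1,\qquad N^{-1/2},\qquad\alpha^{-1/2},\qquad\varepsilon_0\alpha^{-1/2},$$
respectively. By (22),
$$\|\bar Re^{\bar At}T\xi\|\lesssim\alpha^{1/4}e^{-\alpha t/2},\qquad\|\bar Re^{\bar At}b\|\lesssim\alpha^{1/2}e^{-\alpha t}.$$
Replacing $TT^\top$ by $I$ in (23) therefore changes $\xi^\top Pb$ by $O\bigl((N^{-1/2}+\alpha^{1/2})\alpha^{-1/4}\bigr)$.

After this replacement, the integral equals $N^{-1/2}\bar R_{y_2}^2\,\hat y_2(\alpha)$, where $\bar R_{y_2}$ is the last diagonal entry of $\bar R$ and the hat denotes the Laplace transform. At $s=\alpha$, (20) gives $2\alpha\hat y_1=y_1(0)+\hat\nu$, and hence
$$2\alpha\hat y_2=\varepsilon_0(\hat\nu-2\alpha\hat y_1)=-\varepsilon_0y_1(0).$$
The modulus of the integral is thus of order $N^{-1/2}\cdot N\alpha\cdot\varepsilon_0\alpha^{-3/2}=\alpha^{-1/4}$. It is at least twice the error when $\alpha_0$ is small and $N_0$ is large. ∎

The *partner* is the pair $M(\alpha,1)$ with weights $(m,q_0)$. Let $o$ be the coordinate vector of its tail, which is an eigenvector with eigenvalue $-\alpha$. Since $q_0\le m$, both eigenvalues of the partner's Gramian have order $m/\alpha$. Consequently, its matrix $P$ has norm $\lesssim1$.

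### C. Completion to a calibrated network

Start from the direct sum of the core and the partner. For AECS, multiply all weights by a common factor of order one so that $a^\top Pa+o^\top Po=2$. This preserves the AECS estimates above.

We add further direct summands and partition the coordinates into groups, each consisting of coordinates of equal weight. The aim is to control the mean of $P_{ii}$ in every group. The first group is $\{a,o\}$.

*Other coordinates of positive weight.* The core and the partner have at most three further coordinates $i$ with $q_i>0$, and each has $P_{ii}\lesssim1$. Treat each of them as follows.

- For VCS, $q_i$ is an even integer not exceeding $m$. Add a bank of size $q_i$ with $\tau=2\pi q_i$ and $\omega_j=j/q_i$. Give its first coordinate weight $q_i$ and the others weight zero. By (2) and (19), the bank has $P_{11}=1$ and $\operatorname{tr}P\le(e^{4\pi\alpha q_i}-1)/(4\pi\alpha)\le N$. Group $i$ with this first coordinate. The group mean has order one.
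- For AECS, fix an absolute integer $j_1\ge\max\{1,2P_{ii}\}$. Add $j_1$ pairs $M(\mu,N^{-1/2})$ with weights $(q_i,0)$. Choose $\mu$ so that each head has $P_{11}=1+(1-P_{ii})/j_1\in[\frac12,2]$. By (18), $\mu\asymp q_i^2/N$, so these pairs are tame, and each tail has $P_{22}\le8N$. Group $i$ with the $j_1$ heads. The group mean is exactly one.

*Coordinates of weight zero.* The sum of $P_{ii}$ over the zero-weight coordinates introduced so far is at most $C_1N$, with $C_1$ absolute. Add $\lceil2C_1N\rceil$ pairs $M(\alpha,3)$ with weights $(s,0)$, where $s$ is chosen so that $P_{11}=1$. By (18), their tails have $P_{22}<\frac12$. Put all zero-weight coordinates into one group, except that for VCS the coordinate $b$ stays alone. These groups have mean at most one.

*Padding.* There are now at most $C_2N$ coordinates, with $C_2$ absolute. Take $N=\lfloor n/C_2\rfloor$. Add scalar blocks $-\alpha$, weighted so that $P=1$, until there are exactly $n$ coordinates. Every coordinate not yet grouped forms a singleton, and has $P_{ii}=1$. For AECS, these singletons have weights of order $\sqrt\alpha$, so the total weight satisfies
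$$\sigma\lesssim\sqrt n+n\sqrt\alpha.\tag{25}$$

Every real symmetric matrix is orthogonally similar to one with constant diagonal [17, Sec. 2.2]. Apply such a change of basis to the principal block of $P$ in each group. For the first group, use
$$e_1=(a+o)/\sqrt2,\qquad e_2=(a-o)/\sqrt2,$$
which works because $a^\top Po=0$. The resulting orthogonal transformation commutes with $\Pi$. It therefore preserves the weights, conjugates $W$, $R$, and $P$, and replaces each $P_{ii}$ by its group mean. Let $A$ be the tame matrix so obtained, and keep the names $a,o,b,\xi$ for the transformed vectors.

For AECS, the weights are now calibrated. For VCS, we have $P_{ii}\le1$ where $q_i=0$ and $P_{ii}\asymp1$ where $q_i>0$. A diagonal scaling at the end will make these weights calibrated.

### D. The response

Take $D=bo^\top$ and $z_0=e_1-e_2$. The vectors $b$ and $o$ have disjoint supports, so $D$ has zero diagonal. For VCS, $b$ is a coordinate vector. For AECS, its $\ell_1$ norm is at most $\sqrt{n/N}$. In both cases $|D|_1\lesssim1$.

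Since $\operatorname{diag}(z_0)=ao^\top+oa^\top$ and $e^{At}o=e^{-\alpha t}o$,
$$Q_0:=W_1-W_2=\xi o^\top+o\xi^\top .$$
The core subspace and the partner subspace are orthogonal, and each is invariant under $A$, $A^\top$, $R$, and $P$. By (4),
$$(Hz_0)_j=k\bigl(o^\top R^kW_jR\xi+\xi^\top R^kW_jRo\bigr).$$
This involves only the block of $W_j$ between the two subspaces. For $j\ge3$, that block vanishes, because no group other than the first meets both subspaces. For $j=1$ and $j=2$, the blocks are negatives of each other. Hence
$$Hz_0=\tfrac12(z_0^\top Hz_0)\,z_0.\tag{26}$$
Lemma 4 and the bounds for the partner give
$$z_0^\top Hz_0=k\bigl[(\xi^\top R^k\xi)(o^\top Ro)+(\xi^\top R\xi)(o^\top R^ko)\bigr]\lesssim\begin{cases}\alpha^2/(Lm),&k=1,\\ \alpha^2N^{-3/2},&k=2.\end{cases}\tag{27}$$

Next, $\operatorname{tr}(PDQ_0)=\xi^\top Pb$. Using $\xi^\top Re^{At}b=0$ in the integral formula for $Y$, we also obtain
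$$\operatorname{tr}(R^kYRQ_0)=\int_0^\infty(\xi^\top R^ke^{At}b)\,(o^\top Re^{At}Wo)\,dt .$$
For VCS, this vanishes. For AECS, $e^{At}b=e^{-\alpha t}b$ and $|o^\top Re^{At}Wo|\lesssim1$, so the modulus of the integral is $\lesssim\|R\xi\|\|Rb\|/\alpha\lesssim N^{-1/2}$. By (4) and Lemma 4, for $N_0$ large,
$$|r^\top z_0|\gtrsim\begin{cases}1,&k=1,\\ \alpha^{-1/4},&k=2.\end{cases}\tag{28}$$

We now perform the scaling for VCS. Let $\Lambda$ be diagonal, with $\Lambda_{ii}=\sqrt{P_{ii}}$ if $q_i>0$ and $\Lambda_{ii}=1$ otherwise. Replace $(A,D,q)$ by $(\Lambda A\Lambda^{-1},\Lambda D\Lambda^{-1},\Lambda^2q)$. As in the invariance argument of [4], $W$ becomes $\Lambda W\Lambda$ and the objective changes by a constant. The matrix $P$ becomes $\Lambda^{-1}P\Lambda^{-1}$, so the new weights are calibrated. Also, $H$ becomes $\Lambda^{-2}H\Lambda^{-2}$ and $r$ becomes $\Lambda^{-2}r$. Since $\Lambda_{ii}\asymp1$ and $\Lambda_{11}=\Lambda_{22}$, tameness, the bound $|D|_1\lesssim1$, and (26)–(28) are preserved.

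Proposition 1 now applies to both criteria. Because $q_1,q_2>0$, the cone $\mathcal K$ contains both $z_0$ and $-z_0$. Optimality of $\sigma d$ therefore gives $z_0^\top(\sigma Hd+r)=0$. By (26),
$$d_1-d_2=-\frac{2\,r^\top z_0}{\sigma\,z_0^\top Hz_0}.\tag{29}$$
For VCS, $\sigma=n$, $L\asymp\log n$, and $m\asymp\alpha^{-1}\log(1+\alpha n)$. Hence
$$|d_1-d_2|\gtrsim\frac{Lm}{n\alpha^2}\asymp\Psi_{\rm V}(n,1/\alpha).$$
For AECS, (25) gives
$$|d_1-d_2|\gtrsim\frac{\alpha^{-9/4}n^{3/2}}{\sqrt n+n\sqrt\alpha}\asymp\Psi_{\rm A}(n,1/\alpha).$$

Formula (29) holds for every perturbation direction, and its right side is linear in that direction. Since $D$ has zero diagonal and $|D|_1\lesssim1$, some direction $e_je_l^\top$ with $j\ne l$ satisfies the same lower bound.

Finally, tameness gives $\kappa(A)\le C_3/\alpha$ with $C_3$ absolute. Also $\|A\|\ge1$, because $-\alpha+\mathrm i$ is an eigenvalue of $A$. Choose $\alpha=C_3/\kappa$, and take $\kappa_0$ and $n_0$ large enough that $\alpha\le\alpha_0$ and $N\ge N_0$. Then $\kappa(A)\le\kappa$ and $\Psi_{\rm CS}(n,1/\alpha)\asymp\Psi_{\rm CS}(n,\kappa)$. Since $d$ is the right derivative of the score, the asserted inequality holds for all sufficiently small $\theta>0$. ∎
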